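\documentclass[preprint,10pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\bA}{\mathbf A}
\newcommand{\bM}{\mathbf M}
\newcommand{\bN}{\mathbf N}
\newcommand{\bT}{\mathbf T}
\newcommand{\bU}{\mathbf U}
\newcommand{\bw}{\mathbf w}
\newcommand{\bd}{\mathbf d}
\newcommand{\bq}{\mathbf q}
\newcommand{\be}{\mathbf e}
\newcommand{\by}{\mathbf y}
\newcommand{\vf}{\mathbf f}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\tr}{tr}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Example}{Example}

\begin{document}

\begin{frontmatter}

\title{A Short Convergence Proof for the Barycentric Algorithm\\
for D-optimal Design with Size and Cost Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
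Suppose that both the number of trials and the total cost of an experiment on a finite design space are prescribed. The main theorem of Harman and Benkov\'a states that their barycentric algorithm converges to the $D$-optimal value of this problem, provided that the iterates satisfy a non-degeneracy condition. We give a short, self-contained proof, which also shows that the condition can be dropped. The idea is to plot the limiting variances against the costs and to draw a supporting line. Among the design points whose relative weights do not vanish, one lying farthest below the line would be outgrown by a point on the line. Hence all such points lie on the line, and optimality follows.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Suppose that the conditions of each trial of an experiment are chosen from a finite set $\X:=\{1,\dots,n\}$. A design point $x\in\X$ has a regressor $\vf(x)\in\R^m$ and a normalized cost $c_x>0$. We assume that the regressors are non-zero and span $\R^m$. An approximate design is a vector $\bw$ of non-negative weights $w_x$, $x\in\X$. Its information matrix and its value of the $D$-criterion are
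\begin{equation*}
 \bM(\bw):=\sum_{x\in\X}w_x\vf(x)\vf^\top(x),\qquad
 \phi(\bw):=(\det\bM(\bw))^{1/m}.
\end{equation*}
Let $\Q^n_+$ be the set of designs that use exactly the available number of trials and the available budget:
\begin{equation}\label{eq:constraints}
 \sum_{x\in\X}w_x=1,\qquad \sum_{x\in\X}c_xw_x=1.
\end{equation}
The size-and-cost constrained problem of $D$-optimality is to find
\begin{equation}\label{eq:problem}
 \bw^*\in\operatorname{argmax}\{\phi(\bw):\bw\in\Q^n_+\}.
\end{equation}

For this problem, Harman and Benkov\'a \cite{HB14} derived an explicit version of the barycentric algorithm of Harman \cite{Harman14}. Their main result (Theorem 3 in \cite{HB14}) states that the iterates $\bw^{(t)}$, started from any feasible design with positive weights, satisfy $\phi(\bw^{(t)})\to\phi(\bw^*)$, provided that
\begin{equation}\label{eq:condition}
 \liminf_{t\to\infty}S(\bw^{(t)})>0,\quad\text{where}\quad
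 S(\bw):=\sum_{x:\,c_x>1}(c_x-1)w_x.
\end{equation}
The goal of this paper is a simpler proof of that theorem. The proof makes no use of \eqref{eq:condition}, and it takes no result of \cite{HB14} or \cite{Harman14} for granted.

Without the cost constraint, the method is the classical multiplicative algorithm (\cite{Titterington76}, \cite{STT78}), whose convergence is well understood; see \cite{Pazman86}, \cite{HT09}, \cite{Yu10} and \cite{GCNL14}. For that algorithm there are also entropy arguments that give a rate of convergence (\cite{CCLY19}, \cite{CL26}). These results do not cover the barycentric algorithm. Each of its steps is a classical multiplicative step in barycentric coordinates, but the coordinates are recomputed before the next step.

The general theory in \cite{Harman14} shows that the barycentric algorithm is monotonic and that its information matrices converge. We reprove this known fact following the scheme of Gao, Chan, Ng and Lu \cite{GCNL14}. It leaves open whether the limit is optimal.

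Optimality of the limit is the subject of the proof in \cite{HB14}, which is the only earlier proof known to us. (A journal version appeared as \cite{HB17}. We have not seen its text, and all our comparisons refer to \cite{HB14}.) That proof uses an equivalence theorem and a chain of estimates to show that, at a non-optimal limit, the product of two weights would diverge. We replace those estimates by one comparison of chords in the plane, which forces a \emph{ratio} of two weights to tend to zero. The use of such ratios is borrowed from evolutionary game theory, where it shows that dominated strategies die out (\cite{Nachbar90}, \cite{SZ92}). What we add is the observation that the geometry of \eqref{eq:constraints} always supplies the required dominance.

Section \ref{sec:Geometry} contains the comparison of chords. In Section \ref{sec:Algorithm}, we recall the algorithm and state the convergence theorem. Section \ref{sec:Remarks} relates the argument to the original one, and the proofs are collected in Section \ref{sec:Appendix}.

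We end the introduction with an example in which \eqref{eq:condition} is a real restriction.

\begin{Example}\label{ex:small}
Let $m=1$ and $n=4$, with costs $\frac12,\frac32,2,1$ and regressors $1,2,1,2$. Every feasible design satisfies $w_1=w_2+2w_3$ and $\phi(\bw)=4-3(w_1+w_3)$. The unique solution of \eqref{eq:problem} is therefore $\bw^*=(0,0,0,1)^\top$, and $S(\bw^*)=0$. Consequently, \eqref{eq:condition} fails for every sequence of feasible designs whose criterion values tend to the optimum.
\end{Example}

\section{Geometric results for size-and-cost constrained designs}\label{sec:Geometry}

Let $\X_+$, $\X_-$ and $\X_0$ be the sets of design points with $c_x>1$, $c_x<1$ and $c_x=1$, respectively. As in \cite{HB14}, we assume that $\X_+$ and $\X_-$ are non-empty; the set $\X_0$ may be empty. The letters $i$, $j$, $k$ will always denote elements of $\X_+$, $\X_-$, $\X_0$, in this order. Put $\delta_x:=|c_x-1|$, and for any $\by\in\R^n$ write
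\begin{equation*}
 \tilde y_{ij}:=\frac{\delta_jy_i+\delta_iy_j}{\delta_i+\delta_j}.
\end{equation*}
This is an average of $y_i$ and $y_j$ with positive coefficients. Geometrically, it is the height at $c=1$ of the chord joining the points $(c_i,y_i)$ and $(c_j,y_j)$.

The next proposition extends the highest chord to a line and measures how far each point lies below it.

\begin{Proposition}\label{prop:chords}
Let $\bd\in\R^n$, and let $\rho:=\max_{i,j}\tilde d_{ij}$ be attained at $(a,b)\in\X_+\times\X_-$. Let $\ell$ be the affine function with $\ell(c_a)=d_a$ and $\ell(c_b)=d_b$, and define the gaps $g_x:=\ell(c_x)-d_x$. Then:
\begin{enumerate}
\item[(i)] $\ell(1)=\rho$, and for all $i,j$ we have $\tilde d_{ij}=\rho-\tilde g_{ij}$ and $g_i,g_j\ge0$.
\item[(ii)] If $g_i>0$ and $g_i\ge g_j$, then $\tilde d_{ij}<\tilde d_{aj}$. Symmetrically, if $g_j>0$ and $g_j\ge g_i$, then $\tilde d_{ij}<\tilde d_{ib}$.
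\end{enumerate}
\end{Proposition}

We will also use a standard fact about a positive definite matrix $\bM$ and a non-negative definite matrix $\bN$, both of size $m\times m$:
\begin{equation}\label{eq:amgm}
 \tr(\bM^{-1}\bN)\le m\ \Longrightarrow\ \det\bN\le\det\bM,
 \text{ with equality only if }\bN=\bM.
\end{equation}
It is the arithmetic--geometric mean inequality for the eigenvalues of the matrix $\bM^{-1/2}\bN\bM^{-1/2}$.

\section{Convergence of the barycentric algorithm for size-and-cost constrained designs}\label{sec:Algorithm}

Let $\Q^n_{++}$ be the set of feasible designs with all weights positive. For $\bw\in\Q^n_{++}$, the matrix $\bM(\bw)$ is non-singular, and the variance function $\bd(\bw)$ has positive components
\begin{equation*}
 d_x(\bw):=\vf^\top(x)\bM^{-1}(\bw)\vf(x).
\end{equation*}
For $x\notin\X_0$, define the relative weight $p_x:=\delta_xw_x/S(\bw)$. The constraints \eqref{eq:constraints} give $\sum_ip_i=\sum_jp_j=1$. One step $\bT^B$ of the barycentric algorithm (equations (22)--(25) in \cite{HB14}) multiplies each weight $w_x$ by the factor $d^\pi_x(\bw)$, where
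\begin{equation}\label{eq:update}
 d^\pi_i(\bw):=\frac{\sum_jp_j\tilde d_{ij}(\bw)}{m},\quad
 d^\pi_j(\bw):=\frac{\sum_ip_i\tilde d_{ij}(\bw)}{m},\quad
 d^\pi_k(\bw):=\frac{d_k(\bw)}{m}.
\end{equation}

We also need the barycentric form of this step, which comes from \cite{HB14} as well. Let $v$ range over all pairs $(i,j)$ and all points $k$. With $\be^{(x)}$ denoting the unit vectors, put
\begin{equation*}
 \bq^{(i,j)}:=\frac{\delta_j\be^{(i)}+\delta_i\be^{(j)}}{\delta_i+\delta_j},\quad
 \lambda_{ij}:=\frac{(\delta_i+\delta_j)w_iw_j}{S(\bw)},\quad
 \bq^{(k)}:=\be^{(k)},\quad \lambda_k:=w_k,
\end{equation*}
and $r_v:=\bd^\top(\bw)\bq^{(v)}/m>0$. Each $\bq^{(v)}$ satisfies \eqref{eq:constraints}. Since $\lambda_{ij}\bq^{(i,j)}=w_ip_j\be^{(i)}+w_jp_i\be^{(j)}$, we have
\begin{equation}\label{eq:bary}
 \bw=\sum_v\lambda_v\bq^{(v)},\qquad \bT^B(\bw)=\sum_v\lambda_vr_v\bq^{(v)}.
\end{equation}
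The first equality gives $\sum_v\lambda_v=1$ and $\sum_v\lambda_vr_v=\bd^\top(\bw)\bw/m=1$. Hence, by the second, $\bT^B$ maps $\Q^n_{++}$ into itself.

The following is the known part of the argument (cf.\ Lemma 2 in \cite{Harman14}, as quoted in \cite{HB14}).

\begin{Proposition}\label{prop:limit}
For any $\bw^{(0)}\in\Q^n_{++}$, the iterates $\bw^{(t+1)}:=\bT^B(\bw^{(t)})$ have non-decreasing values of $\phi$, and $\bM(\bw^{(t)})$ converges to a non-singular matrix $\bM_\infty$.
\end{Proposition}

The main result identifies the limit. It contains Theorem 3 of \cite{HB14}.

\begin{Theorem}\label{thm:main}
Let $\bw^*$ solve \eqref{eq:problem}. For any $\bw^{(0)}\in\Q^n_{++}$, the iterates $\bw^{(t+1)}:=\bT^B(\bw^{(t)})$ satisfy $\bM(\bw^{(t)})\to\bM(\bw^*)$ and $\phi(\bw^{(t)})\to\phi(\bw^*)$.
\end{Theorem}

Thus, design points of cost exactly one need no special treatment. In particular, the two safeguards suggested in \cite{HB14}, perturbing these costs or solving an auxiliary design problem on $\X_0$, are unnecessary.

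\section{Additional remarks}\label{sec:Remarks}

\subsection{Comparison with the original proof}
The proof in \cite{HB14} imports Proposition \ref{prop:limit} from \cite{Harman14}, for which it verifies that the barycentric coordinates are continuous up to the boundary. It also uses an equivalence theorem, obtained from \cite{Harman14} and from the list of extreme points of $\Q^n_+$. It then bounds the sum, the minimum and the product of two factors $d^\pi_x$. These bounds contain the contribution of $\X_0$ divided by $S(\bw^{(t)})$, which is the reason for \eqref{eq:condition}.

Here, the boundary continuity, the list of extreme points and the three bounds are not needed, and \eqref{eq:amgm} takes the place of the equivalence theorem. Condition \eqref{eq:condition} disappears because $S(\bw^{(t)})$ cancels from a ratio of relative weights.

\subsection{A constant in the original proof}
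Put $u_x:=(d_x(\bw)-m)/\delta_x$ and $\gamma_{ij}:=\delta_i\delta_j/(\delta_i+\delta_j)$, so that $\tilde d_{ij}(\bw)-m=\gamma_{ij}(u_i+u_j)$. The bounds in \cite{HB14} start from a constant $\gamma>0$ such that $\gamma_{ij}(u_i+u_j)\ge\gamma(u_i+u_j)$ for all pairs and all iterates. Because $u_i+u_j$ can have either sign, such a constant need not exist.

For instance, change the last regressor in Example \ref{ex:small} to $1$. Every $\bw\in\Q^n_{++}$ then has $\bM(\bw)=1+3w_2\in(1,\frac52)$, whence $\tilde d_{21}(\bw)>1>\tilde d_{31}(\bw)$. The constant would have to satisfy both $\gamma\le\gamma_{21}=\frac14$ and $\gamma\ge\gamma_{31}=\frac13$. By Theorem \ref{thm:main}, this does not affect the truth of the statement in \cite{HB14}.

\subsection{Relations to evolutionary game theory}
With the variances frozen at their limits, the relative weights follow the discrete replicator dynamics of a two-player game with strategy sets $\X_+$, $\X_-$ and common payoff $\tilde d_{ij}$. Proposition \ref{prop:chords}(ii) says that the points with positive gaps can be removed as strictly dominated strategies, in the order of decreasing gaps. Our proof adapts the usual argument for their extinction (\cite{Nachbar90}, \cite{SZ92}). Choosing the largest surviving gap avoids an induction.

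\section{Appendix}\label{sec:Appendix}

\begin{proof}[Proof of Proposition \ref{prop:chords}]
(i) Since $\ell$ is affine and $\tilde c_{ij}=1$, we have $\tilde g_{ij}=\ell(1)-\tilde d_{ij}$. As $g_a=g_b=0$, this gives $\ell(1)=\rho$, and hence $\tilde g_{ij}\ge0$ for all $i,j$. Taking $j=b$ yields $g_i\ge0$, and taking $i=a$ yields $g_j\ge0$.

(ii) From $g_a\le g_j\le g_i$ we obtain $\tilde g_{aj}\le g_j\le\tilde g_{ij}$. Equality in both places would mean $g_i=g_j=g_a=0$. Thus $\tilde g_{aj}<\tilde g_{ij}$, that is, $\tilde d_{ij}<\tilde d_{aj}$. The second claim follows by interchanging $\X_+$ and $\X_-$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:limit}]
Write $\bM_t:=\bM(\bw^{(t)})$ and $\bA_v:=\bM(\bq^{(v)})$. By \eqref{eq:bary}, with $\lambda_v$ and $r_v$ evaluated at $\bw^{(t)}$,
\begin{equation*}
 \bM_t=\sum_v\lambda_v\bA_v,\qquad
 \bM_{t+1}=\sum_v\lambda_vr_v\bA_v,\qquad
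 mr_v=\tr(\bM_t^{-1}\bA_v).
\end{equation*}
Choose $\bU$ such that $\bU^\top\bM_t\bU$ is the identity and $\bU^\top\bM_{t+1}\bU$ is diagonal. The numbers $\alpha_{sv}:=(\bU^\top\bA_v\bU)_{ss}\ge0$ satisfy $\sum_v\lambda_v\alpha_{sv}=1$ and, since $\bU\bU^\top=\bM_t^{-1}$, also $\sum_s\alpha_{sv}=mr_v$. Concavity of the logarithm gives the known bound (cf.\ Theorem 2 in \cite{GCNL14})
\begin{equation}\label{eq:gain}
 \log\frac{\det\bM_{t+1}}{\det\bM_t}
 =\sum_{s=1}^m\log\sum_v\lambda_v\alpha_{sv}r_v
 \ge m\sum_v\lambda_vr_v\log r_v
 =m\sum_v\lambda_vh(r_v),
\end{equation}
where $h(r):=r\log r-r+1$ is non-negative and vanishes only at $r=1$. Therefore, the bounded sequence $\det\bM_t$ is non-decreasing and has a limit $D>0$.

Consider any subsequence along which the probability vectors $(\lambda_v)$ converge, say to $(\bar\lambda_v)$. Along it, $\bM_t$ tends to $\bar\bM:=\sum_v\bar\lambda_v\bA_v$, and $\det\bar\bM=D$. The left-hand side of \eqref{eq:gain} tends to zero, so
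\begin{equation}\label{eq:stationary}
 \tr(\bar\bM^{-1}\bA_v)=m\quad\text{whenever }\bar\lambda_v>0.
\end{equation}
Hence $\bM_{t+1}-\bM_t=\sum_v\lambda_v(r_v-1)\bA_v$ tends to zero along every such subsequence and, by compactness, along the whole sequence.

If another limit point of $(\lambda_v)$ has the same support as $(\bar\lambda_v)$, then its matrix $\bN$ satisfies $\det\bN=D$ and, by \eqref{eq:stationary}, $\tr(\bar\bM^{-1}\bN)=m$. By \eqref{eq:amgm}, $\bN=\bar\bM$. There are finitely many supports, so the bounded sequence $\bM_t$ has finitely many limit points. It eventually stays in small separated neighbourhoods of these points, and its steps become too short to pass from one to another. Thus it converges, and the limit has determinant $D>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Proposition \ref{prop:limit}, $d_x(\bw^{(t)})\to d_x:=\vf^\top(x)\bM_\infty^{-1}\vf(x)$. Take $a,b,\rho,\ell$ and the gaps $g_x$ from Proposition \ref{prop:chords}, applied to this vector $\bd$. Let $\cP$ be the set of points $x\notin\X_0$ whose relative weights $p_x^{(t)}$ do not tend to zero, and let $\cP_-:=\cP\cap\X_-$. By \eqref{eq:update}, for every $i\in\X_+$,
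\begin{equation}\label{eq:factor}
 m\,d^\pi_i(\bw^{(t)})=\sum_{j\in\cP_-}p_j^{(t)}\tilde d_{ij}+o(1),
 \quad\text{where}\quad\sum_{j\in\cP_-}p^{(t)}_j\to1.
\end{equation}

We claim that all points of $\cP$ have zero gap. Otherwise, choose a point of $\cP$ with the largest gap; by symmetry, we may assume that it is some $i\in\X_+$. Proposition \ref{prop:chords}(ii) gives $\tilde d_{ij}<\tilde d_{aj}$ for all $j\in\cP_-$. These numbers are positive, so \eqref{eq:factor} implies
\begin{equation*}
 \limsup_{t\to\infty}\frac{d^\pi_i(\bw^{(t)})}{d^\pi_a(\bw^{(t)})}
 \le\max_{j\in\cP_-}\frac{\tilde d_{ij}}{\tilde d_{aj}}<1.
\end{equation*}
Hence $w_i^{(t)}/w_a^{(t)}\to0$. But then $p_i^{(t)}\le\delta_iw_i^{(t)}/(\delta_aw_a^{(t)})\to0$, contrary to $i\in\cP$. This proves the claim.

It follows that $\tilde d_{aj}=\rho$ for all $j\in\cP_-$, and \eqref{eq:factor} gives $d^\pi_a(\bw^{(t)})\to\rho/m$. Also, $d^\pi_k(\bw^{(t)})\to d_k/m$ for all $k\in\X_0$. The weights are positive and at most one, so none of these limits can exceed one. That is, $\rho\le m$ and $d_k\le m$.

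Finally, $d_x\le\ell(c_x)$ for $x\notin\X_0$, and $\sum_{x\notin\X_0}w^*_x(c_x-1)=0$ by \eqref{eq:constraints}. Since $\ell$ is affine with $\ell(1)=\rho$,
\begin{align*}
 \tr(\bM_\infty^{-1}\bM(\bw^*))=\sum_{x\in\X}w^*_xd_x
 &\le\sum_{x\notin\X_0}w^*_x\ell(c_x)+m\sum_{k\in\X_0}w^*_k\\
 &=\rho\sum_{x\notin\X_0}w^*_x+m\sum_{k\in\X_0}w^*_k\le m.
\end{align*}
On the other hand, $\det\bM(\bw^*)\ge\det\bM_\infty$, because all iterates are feasible. By \eqref{eq:amgm}, $\bM_\infty=\bM(\bw^*)$, and therefore $\phi(\bw^{(t)})\to\phi(\bw^*)$.
\end{proof}

\end{document}
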